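# Q-CountDP: The Copy Complexity of Differentially Private Quantum Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training of a quantum circuit with $K$ parameters is expensive because measured states cannot be reused. Q-ShiftDP (Ngo et al., 2026) prepares every record at least $2K$ times per step. We determine how far this can be improved. Suppose each of $B$ records is prepared $m$ times and at most $w$ copies are measured together. In the usual range of privacy parameters, every unbiased $(\varepsilon,\delta)$-private estimator of the batch gradient has worst-case mean squared error per coordinate

$$\Omega\left(\frac1{mB}+\frac{K}{wmB}+\frac{K\ln(1/\delta)}{\varepsilon^2B^2}\right).$$

We attain this bound up to a constant for all $w\le m$. For classical data we attain it up to logarithmic factors for all $w$, by an explicit private backpropagation algorithm. For large batches, reaching the level of the mini-batch sampling error takes $\Theta(K)$ copies per record with single-copy measurements, $\Theta(\sqrt K)$ with per-record measurements, and **one copy**, in one forward and one backward pass, with a measurement across the batch. We also show that the optimal worst-case average variance for unbiased estimation of $K$ bounded observables from $n$ copies is $\Theta(1/n+K/n^2)$.

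## 1 Introduction

Quantum Machine Learning (QML) models are usually trained by gradient descent. A classical network obtains its whole gradient from one forward and one backward pass. A quantum model typically uses the parameter-shift rule, which prepares the input afresh for each parameter and each shot.

Sensitive training data add the requirement of Differential Privacy (DP). The Q-ShiftDP mechanism of Ngo et al. (2026) bounds the norm of every quantum gradient by a constant $\Delta$ and adds Gaussian noise with multiplier $\sigma$. With $K$ parameters, batch size $B$ and $N_s$ shots per shifted circuit, their utility theorem bounds the mean squared error by

$$\underbrace{\frac{\Delta^2}{B}}_{\text{mini-batch sampling}}+\underbrace{\frac{\Delta^2}{2N_sB}}_{\text{shots}}+\underbrace{\frac{K\sigma^2\Delta^2}{B^2}}_{\text{privacy}}, \tag{1}$$

using $2KN_s$ copies of each record.

It is natural to ask whether so many copies are needed. Recent shadow tomography algorithms estimate $K$ observables from polylogarithmically many copies at constant accuracy (Grewal et al., 2026; Jeronimo et al., 2026; Li, 2026), but they do not settle this question. Applied to each record, they can leave a bias that does not average out over the batch. Applied to the whole batch, they come with no privacy guarantee.

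In this work, we prove a lower bound for all adaptive measurement strategies of a given width. At width one it equals the shot term of (1), including the constant. We then show that wider measurements attain the bound. The construction accumulates gradients in quantum counters whose initial uncertainty is comparable to the noise that privacy already requires. The counters disturb all copies in a correlated way, and we give two methods of cancelling this disturbance. The second, Q-CountDP, essentially reaches the accuracy of (1) with $N_s=\infty$ from a single copy of each record.

## 2 Backgrounds

This section fixes the circuits, the measurement model and the privacy notion. Appendix A states the outside results we use, and Appendix C discusses earlier work.

### 2.1 Variational Quantum Machine Learning

**Circuits and Gradients.** The circuit $U(\boldsymbol\theta)$ consists of fixed gates and $K$ rotations $e^{-i\theta_kP_k/2}$, where each $P_k$ is a Hermitian involution. A record is a finite-dimensional state $\rho$ with a label $y$. Its loss is $\operatorname{tr}(\rho\,U^\dagger O_yU)$, where $\|O_y\|\le1$. In this normalization $\Delta^2=K$.

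Let $\bar{\mathbf g}$ be the mean gradient of a batch of $B$ records at a public $\boldsymbol\theta$. The *risk* of an estimator $\tilde{\mathbf g}$ is the supremum over batches of $\mathbb E\|\tilde{\mathbf g}-\bar{\mathbf g}\|^2$. Its *bias* is the supremum of $\|\mathbb E\tilde{\mathbf g}-\bar{\mathbf g}\|$. We omit the first term of (1), which is common to all unbiased estimators.

**Copies and Width.** An algorithm receives $m$ copies of each record, $M=mB$ in total. It has *width* $w\le M$ if it works in rounds, each applying an arbitrary measurement to at most $w$ unused copies. The copies and the measurement may be chosen adaptively, but only classical information passes between rounds. Q-ShiftDP has $w=1$ and $m=2KN_s$.

**Conjugate Access.** A star denotes entrywise complex conjugation. An algorithm has *conjugate access* if it may request any copy as $\rho^*$ instead of $\rho$. This is automatic for real states, such as amplitude encodings of real data. It is also available for any gate-based encoding of classical data, by conjugating the gates.

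### 2.2 Differential Privacy

An estimator is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on batches differing in one record satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$. All guarantees concern one gradient release. Throughout,

$$\varepsilon\le1,\qquad \ell=\ln(1/\delta)\ge1,\qquad \sigma^2=\ell/\varepsilon^2,$$

and $C$ denotes absolute constants.

## 3 Private Gradients from Quantum Counters (Q-CountDP)

We first state the lower bound. We then introduce quantum counters and use them to attain it, first within a record and then across the batch. Proofs are in Appendix B.

### 3.1 Lower Bound

**Theorem 1 (Lower Bound).** *Fix $K,B,m,w$. Suppose that every circuit of $K$ Pauli rotations admits a width-$w$ estimator with risk at most $R$ and bias at most $b$ on batches of real pure states.*

*(a) If $b<1$, then*

$$R\ge(1-\sqrt b)^4\,\frac{K\Delta^2}{wM}.$$

*Whatever the bias, $R\ge\frac1{16}\min\{1,K\Delta^2/(wM)\}$.*

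*(b) If $b=0$, then $R\ge\Delta^2/M$.*

*(c) If $b=0$, the estimators are $(\varepsilon,\delta)$-DP, and $2\ln(KB)\le\ell\le\min\{K/16,\,4\varepsilon B\}$, then $R\ge K\sigma^2\Delta^2/(256B^2)$.*

Part (a) is the main one, while (b) and (c) adapt standard arguments. The hard states are real, so conjugate access does not evade the bound. For $w=1$, $m=2KN_s$ and $b=0$, part (a) reads $R\ge\Delta^2/(2N_sB)$. Thus no unbiased single-copy method improves the shot term of Q-ShiftDP in the worst case.

### 3.2 Gradient Accumulation in Quantum Counters

We begin with the usual Hadamard-test form of the gradient.

**Lemma 1.** *There are record-independent Hermitian involutions $H_1,\dots,H_K$ such that one copy of a record can be converted into a state $\omega$ whose gradient is $(\operatorname{tr}\omega H_k)_k$. The conversion, followed by operations controlled by $H_1,\dots,H_K$ in turn, takes one forward pass, one controlled application of $O_y$ (dilated to an involution), and one backward pass.*

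A *counter* is a continuous register $X_k$, initialized with the positive amplitude whose square is the density of $\mathcal N(0,\tau^2)$. In the momentum representation $X_k=-i\partial/\partial p_k$, and multiplication by $e^{itp_k}$ adds $t$ to the counter. The momenta of $K$ counters have law $p\sim\mathcal N(0,s^2I)$, where $s=1/(2\tau)$. Put $\kappa^2=K/\tau^2$.

A *sweep of weight $t$* adds one copy to the counters. Draw independent bits $z_1,\dots,z_K$ with $\mathbb E(-1)^{z_l}=e^{-2t^2s^2}$, set $\eta=(-1)^{\sum_lz_l}$, and apply

$$v(p)=v_K\cdots v_1,\qquad v_l=H_l^{z_l}\exp(i\eta t\,p_lH_l).$$

Step $l$ adds $\pm t$ to counter $l$, controlled by $H_l$. The random flips are a form of probabilistic error cancellation (Temme et al., 2017). Write $A_k(p)=-iv^\dagger\partial_kv$, a Hermitian operator of norm $|t|$.

**Lemma 2 (Moments).** *Let $n$ independent systems in states $\omega_i$ be swept into the same counters, using independent random choices. Let $a_{ik}(p)$ be the average of $\operatorname{tr}(\omega_iA_{ik}(p))$ over these choices. Then $\mathbb EX_k=\mathbb E_p\sum_ia_{ik}(p)$ and*

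$$\operatorname{Var}X_k\le\tau^2+\sum_i\mathbb Et_i^2+\operatorname{Var}_p\Big(\sum_ia_{ik}(p)\Big). \tag{2}$$

The last term is the obstacle. All copies see the same $p$, so it can be of order $n^2\kappa^2$. Balancing it against $\tau^2$ gives variance $n\sqrt K$, whereas Theorem 1 only forces $n+K$. The next lemma describes the dependence on $p$.

**Lemma 3 (Expansion of a Sweep).** *There are operator-valued polynomials $\Phi_{k,r}$, independent of $t$, with $\Phi_{k,0}=H_k$ and*

$$\mathbb E_z\,\frac{A_k(p)+A_k(-p)}2=t\,e^{-t^2\kappa^2/2}\sum_{r\text{ even}}t^r\,\Phi_{k,r}(p).$$

*For every state $\omega$, the functions $\operatorname{tr}(\omega\Phi_{k,r})$ with different $r$ are orthogonal in $L^2(p)$ and have squared norm at most $\kappa^{2r}/r!$. In particular, $\mathbb E_{z,p}A_k=te^{-t^2\kappa^2/2}H_k$.*

Privacy rests on a property of sweeps that survives entanglement. Let $X\in\mathbb R^K$ be a linear function of all counter readings. A unitary has *range* $\Lambda$ if it is a finite sum of terms, each an operator on the other registers tensored with a counter translation that moves $X$ by at most $\Lambda$ in Euclidean norm. Ranges add under products. Expanding each $v_l$ in the eigenprojectors of $H_l$ shows that a sweep has range $|t|\sqrt K$ on its own counters.

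**Lemma 4 (Privacy from Finite Range).** *Let $V$ have range $\Lambda$. For any joint state, let $P_0$ and $P$ be the laws of $X+\mathcal N(0,\nu^2I)$ before and after applying $V$. Then every event $E$ satisfies*

$$\left|\ln\frac{P(E)+\delta}{P_0(E)+\delta}\right|\le\frac{\sqrt{2\ell}\,\Lambda}{\nu}.$$

### 3.3 Joint Measurements within a Record

The first cancellation method uses half of a block of copies to find a rough estimate $\hat\omega$. It sweeps the other half into the counters and subtracts freshly prepared copies of $\hat\omega^*$. The disturbance then depends only on $\omega-\hat\omega$. The result is exactly unbiased however poor $\hat\omega$ is.

**Theorem 2.** *For every circuit and every $w\le m$, there is an unbiased $(\varepsilon,\delta)$-DP estimator of width $w$ with risk at most*

$$\Delta^2\left(\frac{88}{M}+\frac{22K}{wM}+\frac{800K\sigma^2}{B^2}\right).$$

*It works for arbitrary mixed states and does not use conjugate access.*

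This matches Theorem 1 up to a constant. Dropping privacy gives a statement about quantum measurement alone.

**Corollary 1 (Unbiased Shadow Tomography).** *Any $K$ observables of norm at most one, in any finite dimension, have jointly measurable unbiased estimators from $n$ copies with average variance at most $44/n+11K/n^2$. No bound smaller than $\max\{1/n,\,K/n^2\}$ holds for all such observables.*

### 3.4 Joint Measurements across the Batch

An estimate $\hat\omega$ of the whole batch need not be private, so the second method avoids estimation. Running the conjugate circuit with probability $1/2$ replaces $A_k$ by its even part. Randomizing the weight $t$ then suppresses all the even terms in Lemma 3 together.

The weights must take both signs, and privacy requires them to have light tails. Let $Z\sim\mathcal N(0,1)$.

**Lemma 5 (Weights).** *There are absolute constants $L_0,C_0\ge2$ with the following property. For $L\ge L_0$ and $\kappa^2=1/(2L)$, there is an explicit random integer $t$ such that, with $D(\xi)=\mathbb E[t\cos(t\xi)]$,*

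$$\mathbb E\big[t^2e^{|t|/\ln(2L)}\big]\le C_0,\qquad \mu:=\mathbb ED(\kappa Z)\ge1/C_0,\qquad \operatorname{Var}D(\kappa Z)\le C_0e^{-L}.$$

> **Algorithm 1: Q-CountDP**
>
> 1. Set $L=L_0+\ln w$, $\ \tau^2=2KL$, and $\nu=\sqrt{2\ell K}\max\{4C_0m/\varepsilon,\ \ln(2L)\}$.
> 2. Split the $M$ copies into $\lceil M/w\rceil$ groups of size at most $w$. Give each group $K$ fresh counters.
> 3. For each copy, toss a fair coin and, on heads, conjugate the input, the circuit and the observables. Draw $t$ from Lemma 5 and perform a sweep of weight $t$.
> 4. Read each group's counters, and let $X$ be the sum over groups.
> 5. Return $\tilde{\mathbf g}=(X+\mathcal N(0,\nu^2I))/(\mu M)$.

**Theorem 3 (Private Backpropagation).** *With conjugate access, Algorithm 1 has width $w$, is exactly unbiased, and is $(\varepsilon,\delta)$-DP. It uses one forward pass, one backward pass and $K$ controlled additions per copy. Its risk is at most*

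$$C\Delta^2\left[\frac1M+\frac{K\ln(2w)}{wM}+\frac{K\sigma^2}{B^2}\Big(1+\frac{\varepsilon\ln\ln(16w)}m\Big)^2\right].$$

Take $m=1$, $w=B$, $\delta\le1/B$ and $\varepsilon\le1/\ln\ln(16B)$. The risk is then $O(\Delta^2/B+K\sigma^2\Delta^2/B^2)$. This is the order of (1) with infinitely many shots, and it is optimal in the range of Theorem 1(c). For larger $\varepsilon\le1$, the privacy term loses a factor $O((\ln\ln16B)^2)$.

**Corollary 2.** *Let $\delta\le1/B$ and $B\ge K\sigma^2(\ln\ln16B)^2$. With conjugate access, the number of copies per record that an unbiased private estimator needs to reach risk $O(\Delta^2/B)$ is as follows.*

| Measured together | Copies per record |
|---|---|
| One copy ($w=1$) | $\Theta(K)$ |
| One record ($w=m$) | $\Theta(\sqrt K)$ |
| The batch ($w=M$) | $1$ |

*The lower bounds also hold for biased, non-private estimators whenever the target risk is below $1/16$.*

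## 4 Conclusion

The copy cost of Q-ShiftDP is optimal for single-copy measurements, and joint measurements can lower it by a factor of order $K$. The trade-off among copies, width and privacy is determined up to constants for $w\le m$.

For $w>m$, the logarithms in Theorem 3 remain, and we do not know whether conjugate access can be removed. The estimator of Theorem 2 is not claimed to be efficient. Both constructions assume ideal gates and counters.

## A Additional Backgrounds

**Products of Polynomials.** For a homogeneous complex polynomial $F=\sum c_\alpha x^\alpha$, put $\|F\|^2=\sum\alpha!\,|c_\alpha|^2$. Bombieri's inequality (Beauzamy et al., 1990) states that $\|FG\|\ge\|F\|\|G\|$.

A standard complex Gaussian vector $\zeta$ satisfies $\mathbb E|F(\zeta)|^2=\|F\|^2$. A standard real Gaussian vector $\xi$ satisfies $\mathbb E|F(\xi)|^2\ge\|F\|^2$, because the top Hermite component of $F$ is $\sum c_\alpha\mathrm{He}_\alpha$. Hence homogeneous polynomials obey

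$$\mathbb E\prod_i|F_i(\xi)|^2\ge\prod_i\mathbb E|F_i(\zeta)|^2. \tag{3}$$

**Pretty Good Measurement.** Draw $\omega$ from a prior on a finite set of states. The pretty good measurement on $n$ copies returns a member $\hat\omega$ of that set with $\mathbb E(\operatorname{tr}[(\omega-\hat\omega)A])^2\le2/n$ for every Hermitian contraction $A$. This is Eq. (5) of Grewal et al. (2026), who derive it from a theorem of Mishra, Lami and Wilde.

Now fix any distribution of such operators $A$. The measurement does not depend on $A$, so the bound can be averaged over it. The minimax theorem gives one measurement satisfying the averaged bound for every state in the set. The error is Lipschitz in $\omega$, uniformly over measurements. Taking the set to be a fine net therefore gives a measurement with

$$\mathbb E_{\hat\omega}\mathbb E_A\big(\operatorname{tr}[(\omega-\hat\omega)A]\big)^2\le3/n\quad\text{for every }\omega. \tag{4}$$

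**Quantum Cramér–Rao Bound.** An estimator with mean $f(t)$ on a smooth family of unit vectors $\Psi_t$ has variance at least $f'(t)^2/(4\|\partial_t\Psi_t\|^2)$.

## B Proofs

### B.1 Proof of Theorem 1

Write $\mathsf X,\mathsf Y,\mathsf Z$ for the Pauli matrices. Take $O=\mathsf Z_0$, $P_k=\mathsf Y_0\Gamma_k$ and $\boldsymbol\theta=0$, where the $\Gamma_k$ are Pauli strings on other qubits. The $k$-th derivative of the loss is the expectation of

$$\gamma_k=\tfrac i2[P_k,O]=-\mathsf X_0\Gamma_k.$$

**Part (a).** Choose $\Gamma_k=\mathsf Z_1\cdots\mathsf Z_{k-1}\mathsf X_k$. The $\gamma_k$ are real, symmetric, traceless, anticommuting involutions. Thus $\|u\cdot\gamma\|=\|u\|$ for $u\in\mathbb R^K$, and every gradient has norm at most one. Idle qubits make the dimension $d$ arbitrarily large. Below, $o(1)$ refers to $d\to\infty$ and is uniform over algorithms and over $\|u\|\le r$, for a fixed $r\in(0,1)$.

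*Step 1: a random batch.* Put $T_u=(I+u\cdot\gamma)^{1/2}$. Let record $j$ be $T_u\xi_j/\|T_u\xi_j\|$, with independent $\xi_j\sim\mathcal N(0,I/d)$. By concentration of Gaussian quadratic forms, in every finite moment,

$$\|T_u\xi_j\|^2\to1,\qquad\langle T_u\xi_j,\gamma_kT_u\xi_j\rangle\to\operatorname{tr}(\gamma_kT_u^2)/d=u_k.$$

Hence $\mathbb E\|\bar{\mathbf g}-u\|^2=o(1)$. Let $P_u$ be the law of the measurement transcript.

*Step 2: decoupling the rounds.* We may assume that all copies are used and all measurement effects have rank one. For continuous outcomes, read probabilities as densities. Fix a transcript in which round $i$ has effect $|e_i\rangle\langle e_i|$ and uses $n_{ij}$ copies of record $j$. Put $w_i=\sum_jn_{ij}$ and

$$F_i(\xi)=\Big\langle e_i,\bigotimes_j(T_u\xi_j)^{\otimes n_{ij}}\Big\rangle.$$

Assign the transcript mass $\widetilde P_u=\mathbb E\prod_i|F_i(\xi)|^2$. This differs from $P_u$ only by the normalization of the records, so

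$$\|\widetilde P_u-P_u\|_1\le\mathbb E\Big|\prod_j\|T_u\xi_j\|^{2m}-1\Big|=o(1).$$

Let $\zeta_j$ be independent complex Gaussian vectors with covariance $I/d$. By (3),

$$\widetilde P_u\ge\prod_i\langle e_i|\Sigma_{i,u}|e_i\rangle,\qquad\Sigma_{i,u}=\mathbb E\bigotimes_j(T_u\zeta_j\zeta_j^\dagger T_u)^{\otimes n_{ij}}.$$

Jensen's inequality gives $\operatorname{tr}\Sigma_{i,u}\ge1$. Let $Q_u$ be the transcript law when each round instead receives a fresh state $\Sigma_{i,u}/\operatorname{tr}\Sigma_{i,u}$. Then $Q_u\le\widetilde P_u$. Since $Q_u$ and $P_u$ are probability laws, $\|Q_u-P_u\|_1=o(1)$.

*Step 3: Fisher information.* Up to a factor independent of $u$,

$$\Sigma_{i,u}=\Pi_i(I+u\cdot\gamma)^{\otimes w_i}\Pi_i,$$

where $\Pi_i$ symmetrizes the copies of each record. For a unit vector $x$ we have $\pm x\cdot\gamma\preceq(I+u\cdot\gamma)/(1-r)$. Therefore $\pm\partial_x\Sigma_{i,u}\preceq\frac{w_i}{1-r}\Sigma_{i,u}$, which gives

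$$\|\nabla_u\ln\langle e_i|\Sigma_{i,u}|e_i\rangle\|\le w_i/(1-r).$$

The score of round $i$ is this vector minus its conditional mean. These scores are martingale differences, and $\sum_iw_i^2\le wM$. The total score $S=\nabla_u\ln Q_u$ thus satisfies

$$\mathbb E_{Q_u}\|S\|^2\le wM/(1-r)^2.$$

*Step 4: the divergence theorem.* Let $\mathbf h$ be the projection of $\tilde{\mathbf g}$ onto the ball of radius $A\ge1$. This does not increase the error, and

$$\mathbb E\|\mathbf h-\tilde{\mathbf g}\|\le\mathbb E\|\tilde{\mathbf g}\|^2/(4A)\le(R+1)/A.$$

Put $f(u)=\mathbb E_{Q_u}\mathbf h$. Since $\mathbf h$ is bounded, Steps 1 and 2 give

$$\|f(u)-u\|\le b':=b+\frac{R+1}A+o(1),\qquad\mathbb E_{Q_u}\|\mathbf h-u\|^2\le R+o(1).$$

By Cauchy–Schwarz,

$$\operatorname{div}f(u)=\mathbb E_{Q_u}\langle\mathbf h-u,S\rangle\le\frac{\sqrt{(R+o(1))wM}}{1-r}.$$

The average of $\operatorname{div}f$ over the ball of radius $r$ is $K/r$ times the average of $\langle f(u),u/r\rangle$ over its boundary. It is therefore at least $K(1-b'/r)$. Letting $d\to\infty$ and then $A\to\infty$ yields

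$$\sqrt{RwM}\ge K(1-r)(1-b/r).$$

Take $r=\sqrt b$, or $r\to0$ if $b=0$. For the second claim, the bias is at most $\sqrt R$, so if $R\le1/16$ the first claim applies with $b=1/4$.

**Part (b).** Take $\Gamma_k=I$, and let every record be $\cos(t/2)|0\rangle+\sin(t/2)|1\rangle$. Each gradient coordinate is $-\sin t$, and the $M$-copy state has $4\|\partial_t\Psi_t\|^2=M$. The Cramér–Rao bound at $t=0$ gives variance at least $1/M$ in each coordinate.

**Part (c).** Take $\Gamma_k=\mathsf Z_k$. Tensoring $|-\rangle$ with basis states realizes every gradient $x\in\{\pm1\}^K$. Give $q=\lceil\ell/(4\varepsilon)\rceil\le B$ records the same uniformly random gradient $x$, and fix the others. Let $Y$ be $B\tilde{\mathbf g}$ minus the sum of the fixed gradients. Then

$$\mathbb E\langle Y,x\rangle=qK,\qquad\mathbb E\|Y\|^2\le q^2K+B^2R.$$

If the $q$ records were replaced by fixed ones, Hoeffding's inequality would bound the probability of $\langle Y,x\rangle>\sqrt{2\ell}\|Y\|$ by $\delta$. By group privacy, its actual probability is at most

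$$e^{q\varepsilon}(1+q)\delta\le2eB\delta^{3/4}\le2e/K.$$

Split the expectation on this event and apply Cauchy–Schwarz:

$$qK\le(\sqrt{2\ell}+\sqrt{2e})\sqrt{q^2K+B^2R}.$$

The hypotheses force $K\ge16$ and hence $\ell\ge e$. So $q^2K^2\le8\ell(q^2K+B^2R)$. Since $8\ell\le K/2$, we obtain $R\ge q^2K^2/(16\ell B^2)\ge K^2\sigma^2/(256B^2)$. ∎

### B.2 Proof of Lemma 1

Using an ancilla in $|0\rangle$, replace $O_y$ by the involution $O_y\otimes\mathsf Z+\sqrt{I-O_y^2}\otimes\mathsf X$. Let $U_k$ be the circuit up to and including rotation $k$. Put $\tilde P_k=U_k^\dagger P_kU_k$ and $\tilde O=U^\dagger O_yU$.

For a pure input $\psi$, the $k$-th derivative is $-\operatorname{Im}\langle\psi|\tilde P_k\tilde O|\psi\rangle$. This equals $\langle\chi|H_k|\chi\rangle$ for

$$\chi=\big(|0\rangle\psi+|1\rangle\tilde O\psi\big)/\sqrt2,\qquad H_k=-\mathsf Y\otimes\tilde P_k.$$

Mixed inputs follow by linearity. A forward pass and a controlled $O_y$ prepare $(I\otimes U)\chi$. Undoing the gates passes through the frames $I\otimes U_k$ for $k=K,\dots,1$. In frame $k$, the operator $H_k$ acts as $-\mathsf Y\otimes P_k$. Relabel the parameters in this order. ∎

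### B.3 Proof of Lemma 2

Condition on the random choices, and purify the systems to a vector $\chi$. Let $\phi(p)$ be the real initial amplitude of the counters. Conjugation by the sweeps maps $X_k$ to $X_k+\sum_iA_{ik}(p)$, which gives the mean.

For real $c$, the quantity $\mathbb E(X_k-c)^2$ is the squared norm of

$$-i(\partial_k\phi)\chi+\phi\Big(\sum_iA_{ik}-c\Big)\chi.$$

The cross term vanishes because $\phi$ is real and $A_{ik}$ is Hermitian. Therefore

$$\mathbb E(X_k-c)^2=\tau^2+\mathbb E_p\Big\langle\Big(\sum_iA_{ik}(p)-c\Big)^2\Big\rangle.$$

Now average over the random choices. For fixed $p$, the $A_{ik}(p)$ are independent random variables with means $a_{ik}(p)$ and variances at most $\mathbb Et_i^2$. Taking $c=\mathbb EX_k$ proves (2). ∎

### B.4 Proof of Lemma 3

Let $\mathrm{ad}_l(A)=[H_l,A]$ and $\mathrm{Ad}_l(A)=H_lAH_l$. Differentiating $v$ gives $A_k(p)=\eta t\,N_k(\eta p)$, where

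$$N_k(p)=\big(e^{-itp_1\mathrm{ad}_1}\mathrm{Ad}_1^{z_1}\big)\cdots\big(e^{-itp_{k-1}\mathrm{ad}_{k-1}}\mathrm{Ad}_{k-1}^{z_{k-1}}\big)(H_k).$$

In the even part, the sign $\eta$ inside the argument can be dropped. The expectation over the bits then factors.

Put $\lambda=e^{-2t^2s^2}$. Every operator is the sum of one that commutes with $H_l$ and one that anticommutes with it. On these two parts, $\mathrm{ad}_l^2$ equals $0$ and $4$, while $\mathbb E[(-1)^{z_l}\mathrm{Ad}_l^{z_l}]$ equals $\lambda$ and $1$. Hence

$$\mathbb E\big[(-1)^{z_l}\mathrm{Ad}_l^{z_l}\big]=\lambda\exp(t^2s^2\mathrm{ad}_l^2/2).$$

Each bit with $l\ge k$ contributes a factor $\lambda$. The total scalar factor is $\lambda^K=e^{-t^2\kappa^2/2}$. The Hermite generating function gives

$$\exp\big(-itp_l\,\mathrm{ad}_l+t^2s^2\mathrm{ad}_l^2/2\big)=\sum_{a\ge0}\frac{(-its\,\mathrm{ad}_l)^a}{a!}\mathrm{He}_a(p_l/s).$$

Multiplying these series proves the expansion, with

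$$\Phi_{k,r}(p)=(-is)^r\sum_{|\alpha|=r}\frac{\mathrm{He}_\alpha(p/s)}{\alpha!}\,\mathrm{ad}_1^{\alpha_1}\cdots\mathrm{ad}_{k-1}^{\alpha_{k-1}}(H_k).$$

The $\mathrm{He}_\alpha(p/s)$ are orthogonal with squared norm $\alpha!$, and each nested commutator has norm at most $2^r$. Thus

$$\mathbb E_p|\operatorname{tr}(\omega\Phi_{k,r})|^2\le(2s)^{2r}\sum_{|\alpha|=r}\frac1{\alpha!}\le\frac{(4s^2K)^r}{r!}=\frac{\kappa^{2r}}{r!}.\qquad∎$$

### B.5 Proof of Lemma 4

Let $\mathbf Z$ be a standard Gaussian vector. Put $h(x)=\delta+\Pr[x+\nu\mathbf Z\in E]$ and $a=\sqrt{2\ell}\ge1$. For a unit vector $\mathbf e$,

$$\nu|\partial_{\mathbf e}h|=\big|\mathbb E[\langle\mathbf Z,\mathbf e\rangle\mathbf 1_{x+\nu\mathbf Z\in E}]\big|\le a(h-\delta)+\mathbb E\big[|Z|\mathbf 1_{|Z|>a}\big]\le ah,$$

because the last expectation is at most $e^{-a^2/2}=\delta$. So moving $x$ by $\Lambda$ changes $h$ by a factor of at most $c=e^{a\Lambda/\nu}$.

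Let $\Pi_y$ project onto $\{h(X)>y\}$. The range condition gives $\Pi_yV=\Pi_yV\Pi_{y/c}$, term by term. Since $V$ is unitary, every vector $\Psi$ satisfies

$$\|\Pi_yV\Psi\|^2\le\|\Pi_{y/c}\Psi\|^2.$$

Integrating over $y>0$ gives $P(E)+\delta\le c\,(P_0(E)+\delta)$. The reverse bound follows from $V^\dagger$, which has the same range. Mixed states follow by averaging. ∎

We will use the following consequence. Suppose $P_0$ does not depend on record $j$, and every value of that record satisfies

$$e^{-\varepsilon/4}\le\frac{P(E)+\delta}{P_0(E)+\delta}\le e^{\varepsilon/4}. \tag{5}$$

Then neighboring batches satisfy $P(E)\le e^{\varepsilon/2}P'(E)+(e^{\varepsilon/2}-1)\delta$, which implies $(\varepsilon,\delta)$-DP.

### B.6 Proofs of Theorem 2 and Corollary 1

**One Block.** Consider $w$ copies of $\omega$. Put $n=\lceil w/2\rceil$ and $\tau^2=K$, so $\kappa=1$. Let $\mathcal A_k(p)=\mathbb E_zA_k(p)$ for weight $1$. This is a Hermitian contraction, and $\mathbb E_p\mathcal A_k=e^{-1/2}H_k$ by Lemma 3.

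Apply (4) to $\lfloor w/2\rfloor$ copies, with $A=\mathcal A_k(p)$ for uniform $k$ and Gaussian $p$. This yields $\hat\omega$ with

$$\mathbb E_{\hat\omega,k,p}\big(\operatorname{tr}[(\omega-\hat\omega)\mathcal A_k(p)]\big)^2\le6/n. \tag{6}$$

For $w=1$, any fixed $\hat\omega$ satisfies (6).

Sweep the remaining $n$ copies with weight $1$. Then prepare $n$ copies of $\hat\omega^*$ and sweep them into the same counters, using the involutions $H_l^*$ and weight $-1$. Such a sweep is $v(p)^*$, whose generator is $-A_k(p)^*$. Hence

$$\sum_ia_{ik}(p)=n\operatorname{tr}[(\omega-\hat\omega)\mathcal A_k(p)].$$

Define $\hat g_k=\operatorname{tr}(\hat\omega H_k)+\sqrt e\,X_k/n$. By Lemma 2, its mean given $\hat\omega$ is exactly $\operatorname{tr}(\omega H_k)$. Its variance is therefore its expected conditional variance. By (2) and (6),

$$\frac1K\sum_k\operatorname{Var}\hat g_k\le\frac e{n^2}(K+2n+6n)\le\frac{44}w+\frac{11K}{w^2}. \tag{7}$$

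Arbitrary Hermitian contractions can be dilated to involutions with one shared ancilla, as in B.2. So (7) proves the upper bound of Corollary 1. The lower bound is Theorem 1(a,b) with $B=1$ and $w=m$.

**The Batch.** Split each record into $\lfloor m/w\rfloor\ge m/(2w)$ blocks, and average all block estimates. By (7), the risk is at most $K(88/M+22K/(wM))$. Add Gaussian noise with $\nu=20\sqrt{2\ell K}/(\varepsilon B)$, which contributes $800K^2\sigma^2/B^2$.

**Privacy.** Implement the term $\operatorname{tr}(\hat\omega H_k)$ as a counter translation, so that the average is a linear function of the counters. Condition on the estimates and random bits of record $j$. Its sweeps and translations form a unitary of range at most $(1+2\sqrt e)\sqrt K/B\le5\sqrt K/B$. Omitting them gives a law $P_0$ independent of that record. Lemma 4 gives (5) conditionally, and averaging preserves it. ∎

### B.7 Proof of Lemma 5

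Fix a smooth, odd, $2\pi$-periodic function $G_0$ with $G_0(\xi)=\xi$ on $[-2,2]$. Its sine coefficients satisfy $\sum_jj^2|c_j^0|<\infty$. Let $W$ have density proportional to $e^{-\cosh x}$. Shifting the contour to $\operatorname{Im}x=\pm1$, where the integrand still decays because $\cos1>0$, gives $|\mathbb Ee^{iuW}|\le Ce^{-|u|}$.

Put $\beta=\ln(2L)$ and

$$G(\xi)=\mathbb EG_0(\xi+W/\beta)=\sum_{j\ge1}c_j\sin(j\xi).$$

Then $|c_j|\le C|c_j^0|e^{-j/\beta}$ and $|G'|\le C$. For $|\xi|\le1$,

$$|G'(\xi)-1|\le C\Pr[|W|>\beta]\le Ce^{-\cosh\beta}\le Ce^{-L}.$$

Also $\Pr[|\kappa Z|>1]\le2e^{-L}$. Together these give $\mathbb E(G'(\kappa Z)-1)^2\le Ce^{-L}$.

For $L_0$ large enough, it follows that $\mathbb EG'(\kappa Z)\ge1/2$. Moreover, $N=\sum_j|c_j|$ satisfies $1/2\le G(1)\le N\le C$. Let $t=j\operatorname{sign}(c_j)$ with probability $|c_j|/N$. Then $D=G'/N$, and all three claims follow. ∎

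### B.8 Proofs of Theorem 3 and Corollary 2

The operation count follows from Lemma 1.

**Mean and Variance.** On heads, the state is $\omega^*$ and the sweep is $v(-p)^*$, whose generator is $A_k(-p)^*$. The fair coin therefore takes the even part in $p$. By Lemma 3,

$$a_{ik}(p)=\sum_{r\text{ even}}\mu_r\operatorname{tr}(\omega_i\Phi_{k,r}(p)),\qquad\mu_r=\mathbb E\big[t^{r+1}e^{-t^2\kappa^2/2}\big].$$

Averaging term by term is valid because $\|A_k\|=|t|$ is integrable and projection onto each Hermite degree is bounded in $L^2$.

The identity $\mathbb E[e^{iaZ}\mathrm{He}_r(Z)]=(ia)^re^{-a^2/2}$ gives $\mathbb E[D(\kappa Z)\mathrm{He}_r(Z)]=(i\kappa)^r\mu_r$ for even $r$. The odd coefficients vanish. In particular $\mu_0=\mu$, so $\tilde{\mathbf g}$ is unbiased. Lemma 3 and Parseval's identity give

$$\operatorname{Var}_p\,a_{ik}\le\sum_{r\ge2\text{ even}}\frac{\mu_r^2\kappa^{2r}}{r!}=\operatorname{Var}D(\kappa Z)\le\frac{C_0}w.$$

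By the triangle inequality in $L^2$, the last term of (2) is at most $C_0w$ in each group. Each counter thus has variance at most $2KL+2C_0w$. There are at most $2M/w$ groups, so the risk is at most

$$\frac K{\mu^2M^2}\left[\frac{2M}w(2KL+2C_0w)+\nu^2\right].$$

Substituting $L$, $\nu$ and $\mu\ge1/C_0$ gives the stated bound.

**Privacy.** Defer all counter readings to the end. Sweeps of different copies commute, since they act on different systems and are diagonal in the momenta. We may therefore apply the sweeps of record $j$ last. Let $P_0$ be the output law without them.

Given that record's random choices, with weights $t_1,\dots,t_m$, its sweeps have range $\sqrt K\sum_i|t_i|$. Put

$$u=\frac{\sqrt{2\ell K}}\nu=\min\Big\{\frac\varepsilon{4C_0m},\frac1{\ln(2L)}\Big\}.$$

Apply Lemma 4 and average, using Jensen's inequality for the lower bound:

$$\big(\mathbb Ee^{u|t|}\big)^{-m}\le\frac{P(E)+\delta}{P_0(E)+\delta}\le\big(\mathbb Ee^{u|t|}\big)^m.$$

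Since $t$ is an integer and $u\le1/\ln(2L)$, Lemma 5 gives $\mathbb Ee^{u|t|}\le1+u\,\mathbb E[|t|e^{u|t|}]\le e^{C_0u}$. As $C_0um\le\varepsilon/4$, inequality (5) holds. This proves Theorem 3.

For Corollary 2, Theorem 1(a) forces $wm=\Omega(K)$. The upper bounds are Theorem 2 with $(w,m)=(1,K)$, Theorem 2 with $w=m=\lceil\sqrt K\rceil$, and Theorem 3 with $(w,m)=(B,1)$. ∎

## C Related Works

### C.1 Differential Privacy in Quantum Training

Watkins et al. (2023), Ngo et al. (2026) and Sedrakyan et al. (2026) privatize gradients obtained from separately measured circuit runs. We compare with Q-ShiftDP at the full Gaussian calibration. We do not rely on its shot-noise discount, whose derivation uses the total variance where the Gaussian mechanism needs the variance in each direction.

Aaronson and Rothblum (2019) connected private noisy counting with gentle measurement. Theorem 1(c) adapts the fingerprinting and group-privacy argument of Steinke and Ullman (2016).

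### C.2 Quantum Gradients and Joint Estimation

Verdon et al. (2018) proposed accumulating mini-batch gradients coherently in Gaussian registers, with a leading-order analysis. Abbas et al. (2023) related quantum backpropagation to shadow tomography. Gilyén et al. (2019) use high-order differences and coherent calls to state preparation and its inverse. That access lies outside our model, and Theorem 1 does not restrict it.

The closest measurement schemes are those of Sinha (2024), who identified the common random rotation caused by weak measurement, and Chen et al. (2026). Their dimension-free guarantees correspond to squared error about $\sqrt K/M$ per coordinate. At $w=M$, the measurement error in Theorem 3 is $O(1/M+K\ln(2M)/M^2)$.

Grewal et al. (2026), Jeronimo et al. (2026) and Li (2026) obtain polylogarithmic copy bounds without guaranteeing unbiasedness or privacy. Corollary 1 shows that exact unbiasedness adds a term of order $K/n^2$ to the mean-square bound (4). The unbiased estimator of Pelecanos et al. (2025) reaches variance $O(1/n)$ once $n$ is of order the squared dimension. Corollary 1 shows that $n$ of order $K$ suffices in every dimension and is necessary in the worst case. Aziz et al. (2026) study measurement width asymptotically for fixed models.

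Several ingredients have earlier sources. Anticommuting observables are a standard example in joint measurability (Kunjwal et al., 2014). One-sided comparison of transcript laws for random pure states appears in Chen et al. (2021). Conjugate or oppositely oriented systems are used by Gisin and Popescu (1999), Tsang and Caves (2012), Miyazaki and Matsumoto (2022), and King et al. (2024). Signed sampling and extrapolation come from error mitigation (Temme et al., 2017). The new results here are the width-dependent lower bound, the two cancellation schemes that attain it, and their privacy guarantees.
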